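# Threshold control of end-user energy storage with tapered charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal control of a battery under Markovian prices is usually described by two thresholds. We ask what remains of this description when the charging speed depends on the battery level. For continuous, monotone battery dynamics and nonnegative prices, thresholds are always optimal if and only if the highest reachable level is concave in the current level and the lowest is convex. Charging in stages generally violates this condition. For an initially empty battery with a constant discharge limit and stage rates $c_1>\dots>c_k$, the best stationary threshold policy obtains at least a fraction $1/(k-\sum_{j<k}c_{j+1}/c_j)$ of the optimal discounted savings. No larger bound in terms of the rates holds. If the rate decreases in an arbitrary way and a full charge takes $N$ slots, the worst-case fraction is of order $1/\log N$.

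## I. Introduction

Under dynamic pricing, a household can lower its bill by storing energy when it is cheap. The standard controller for this task is a threshold policy. It reads the state of the market, looks up two battery levels, and moves the battery toward the interval between them.

Real batteries charge more slowly as they fill up [7]. Some chargers reduce the power gradually, while others use a few stages of constant current [8]. Van de Ven, Hegde, Massoulié and Salonidis [1] allow for this through charging limits that depend on the battery level, and they state that a two-threshold policy is optimal. Their argument needs a convex cost function, however, and a level-dependent limit can destroy convexity. Stored energy occupies the part of the battery that charges fastest. It can therefore pay to use up a small reserve at a price at which a large reserve should be kept.

In this paper we ask how much of the value of a battery is accessible to threshold policies. We first characterize the batteries for which they are always optimal, which supplies the hypothesis missing from [1, Theorem 1]. We then consider initially empty batteries with a nonincreasing charging rate and a constant discharge limit. We find the exact worst-case share of the savings for each list of stage rates. In particular, the share is $1/k$ for $k$ stages, and $1/(1+\ln\rho)$ when the rate varies by a factor of at most $\rho$. In terms of the charging time $N$ it is $\Theta(1/\log N)$. The guarantees hold for all efficiencies and discount factors. The matching examples use unrestricted discharging, high demand and a discount factor close to one.

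Threshold optimality has been established for commodity storage with constant rate limits [2], storage for renewable generation [3], ramp-constrained arbitrage [4] and, recently, heat storage [5]. Concavity also underlies the regret bounds in [6], where trades have unit size. We are not aware of earlier bounds on the performance of thresholds when the charging limit makes the problem nonconvex.

Two ingredients have precedents. Lemma 1 combines the convexity argument of [1], [2] with a standard policy improvement step. The expression $k-\sum c_{j+1}/c_j$, with fares in place of rates, appears in the analysis of online booking by Ball and Queyranne [9], and our weights equalize the alternatives in the same way. Their loss comes from not knowing the demand. Here the model is known, and the main work is to construct prices under which a threshold policy must choose among the alternatives.

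Section II presents the model, and Section III determines when thresholds are optimal. Section IV contains the bounds on their savings, which Section V illustrates. Section VI treats level-dependent discharge limits, and Section VII concludes. The proofs are in the appendix.

## II. Model

We use the model of [1] with finitely many states. An *environment* consists of a finite Markov chain $X(t)$ with an initial distribution, prices $p(x)\ge0$, demands $d(x)\ge0$, and a discount factor $\alpha\in(0,1)$.

The battery level is $B(t)\in[0,\bar B]$, and the efficiencies are $\eta_c,\eta_d\in(0,1]$. Let $f(b)\ge b$ and $g(b)\le b$ be the highest and lowest levels that the battery can reach from $b$ in one slot. In the notation of [1],
$$f(b)=\min\{\bar B,\,b+\eta_c\bar A_c(b)\},\qquad g(b)=(b-\bar A_d(b))^+ .$$
We assume that $f$ and $g$ are continuous and nondecreasing, and that the battery can be filled and emptied in finitely many slots. It follows that $f(b)>b$ for $b<\bar B$.

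Discharged energy must serve demand, so in state $x$ the next level lies in
$$U_x(b)=\big[\max\{g(b),\,b-d(x)/\eta_d\},\ f(b)\big].$$
Compared with having no battery, a change of level $\delta$ saves
$$s_x(\delta)=p(x)\big(\eta_d(-\delta)^+-\delta^+/\eta_c\big).$$
The savings of a level process $Y$ are
$$S[Y]=\mathbb E\sum_{t\ge0}\alpha^t s_{X(t)}\big(Y(t+1)-Y(t)\big).$$

A general policy may use the whole history. A *threshold policy*, as in [1], assigns levels $\beta_x^-\le\beta_x^+$ to each state $x$. It moves the battery toward the nearest point of $[\beta_x^-,\beta_x^+]$, as far as $U_x(b)$ allows.

Let $S^*$ and $S^{\rm th}$ be the suprema of the savings over all policies and over threshold policies, starting from $B(0)=0$. The *threshold share* of a battery is
$$\sigma=\inf S^{\rm th}/S^*,$$
where the infimum is over all environments with $S^*>0$.

Charging is conveniently described by a *charging curve* $F$, the level reached from empty after time $\tau$ at full power. It is continuous, increases strictly from $F(0)=0$ to $F(N)=\bar B$, and is constant afterwards. We call $N\ge1$ the charging time and set $f(F(\tau))=F(\tau+1)$.

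The battery is *tapered* if $F$ is concave. In that case $f(b)-b$ is nonincreasing, and
$$B(t+n)-B(t)\le F(n)\tag{1}$$
under every policy. A *$k$-stage battery* has a piecewise linear charging curve with slopes $c_1>\dots>c_k>0$ on $[0,N]$. The discharge limit is *constant* if $g(b)=(b-a)^+$ for some $a\in(0,\infty]$.

## III. The optimality of threshold policies

We begin by showing that two stages suffice to break the threshold structure.

**Example 1.** Take a lossless battery without a discharge limit that charges at rate 3 for one slot and at rate 1 for two more. Then $f(b)=3+b/3$ on $[0,3]$ and $f(b)=b+1$ on $[3,4]$. Let the discounted prices be $2,0,3$ and the demands $0,0,5$, with zero prices afterwards.

Moving from $b$ to $\beta$ in the first slot leads to total savings $3f(\beta)-2(\beta-b)$. This has slope $-1$ on $[0,3]$ and slope $1$ on $[3,4]$. An empty battery should therefore wait, while a battery at level 3 should charge. No threshold policy does both.

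The proof of convexity in [1] treats the Bellman operator as an infimal convolution, which is valid for constant limits. The experiments in [1] use no charging limits and are not affected.

Convexity remains useful on part of the battery. A *convex sub-battery* consists of a closed interval $I\subseteq[0,\bar B]$ and continuous maps $\hat f,\hat g:I\to I$ such that $\hat f$ is concave, $\hat g$ is convex, and
$$g(b)\le\hat g(b)\le b\le\hat f(b)\le f(b),\qquad b\in I.$$

**Lemma 1.** *Let $V_x(b)$ be the optimal savings of a convex sub-battery from state $x$ and level $b\in I$. There is a threshold policy, with thresholds in $I$, that saves at least $V_x(b)$ in the original battery for all $x$ and all $b\in I$.*

Taking the whole battery as the sub-battery gives one direction of the following characterization.

**Theorem 1.** *The following are equivalent.*

*(i) In every environment, some threshold policy is optimal from all initial states and levels.*

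*(ii) The function $f$ is concave and $g$ is convex.*

For a tapered battery, $f'(F(\tau))=F'(\tau+1)/F'(\tau)$ almost everywhere. Thus $f$ is concave whenever the charging power is log-concave in time, as for constant power followed by exponential decay. It is not concave for a multi-stage battery whose second stage lasts longer than one slot.

## IV. Savings of threshold policies

Throughout this section the battery is tapered and its discharge limit is constant.

Any policy can be split into policies for constant-rate batteries. For $r>0$, let $T_r$ be the length of time during which the slope of $F$ is at least $r$. Given a policy with $B(0)=0$, write $B(t)=F(\tau(t))$ with $\tau(t)\in[0,N]$, and put
$$Z_r(t)=\min\{\tau(t),T_r\}.$$

**Lemma 2.** *We have $S[B]=\int_0^\infty S[Z_r]\,dr$, and $S[Z_r]\le S^{\rm th}/r$ for every $r>0$.*

Our main result is that the resulting bound is exact.

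**Theorem 2.** *Fix the efficiencies and rates $c_1>\dots>c_k>0$, and let*
$$K=k-\sum_{j=1}^{k-1}\frac{c_{j+1}}{c_j}.$$
*Every $k$-stage battery with these rates and a constant discharge limit has $\sigma\ge1/K$. For every $\varepsilon>0$ there are stage lengths for which the battery without a discharge limit has $\sigma\le1/K+\varepsilon$.*

The guarantee is constructive. For each $j$, solve the problem of [1] with constant rate $c_j$ and the capacity of the first $j$ stages. The best of these $k$ sets of thresholds attains the bound.

**Corollary 1.** *Among batteries with a constant discharge limit, the infimum of $\sigma$ over $k$-stage batteries is $1/k$. The infimum over tapered batteries whose highest and lowest charging rates have ratio at most $\rho$ is $1/(1+\ln\rho)$.*

The examples behind Theorem 2 work as follows. Occasionally a long period of slightly cheap energy allows a large purchase. The price then falls further, and while it is low there are many opportunities for small, quick cycles. The same low-price period also occurs, far more often, without the preceding purchase. A good policy holds the large reserve if it has one, and cycles otherwise. A threshold policy must either give up the reserve at a loss or do most of its charging at a slower rate.

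These examples need stages of very different lengths. A limit on the charging time gives another guarantee, which does not involve the rates.

**Theorem 3.** *Every tapered battery with a constant discharge limit and charging time $N$ has*
$$\sigma\ge\frac1{2+\ln N}.$$
*For $N\ge2$ and any efficiencies, the battery with $F(\tau)=\sqrt{\min\{\tau,N\}}$ and no discharge limit has $\sigma\le180/\log_2N$.*

The second part requires about $\log N$ mutually conflicting opportunities, so their time scales can on average be only a constant factor apart. We arrange them in a balanced binary tree. Joining two subtrees at height $h$ costs a factor $2^{O(h^2)}$ in time scale, and such joins are rare enough to keep the average cost bounded.

## V. Numerical examples

The table evaluates Theorem 2 for a few charging profiles. The entries are worst cases over stage lengths, discharge limits and environments. They are not estimates for any particular market.

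| Ratio of stage rates | $K$ | Worst-case share |
|---|---|---|
| 4 : 3 | 5/4 | 80.0% |
| 2 : 1 | 3/2 | 66.7% |
| 3 : 2 : 1 | 11/6 | 54.5% |
| 5 : 4 : 3 : 2 : 1 | 137/60 | 43.8% |

Without tapering, no guarantee in terms of $N$ is possible.

**Example 2.** Take a lossless battery without a discharge limit that charges at rates $1,1,2\lambda$ for one slot each, where $\lambda\ge1$. Then $N=3$ and $\sigma\le2/\lambda$. Appendix G gives the environment.

## VI. Extensions & Outlook

### A. Level-dependent discharge limits

When discharging slows down near empty, a useful sub-battery may start at a positive level. The cost of reaching that level disappears if we measure savings by the lower limit of their expected time average.

**Proposition 1.** *Suppose that $f(b)-b$ is nonincreasing, $b-g(b)$ is nondecreasing, and the battery can be filled and emptied in $N$ slots each, with $N$ an integer. If $X$ is stationary, the supremum of the average savings over threshold policies is at least $1/(5+11\ln 2N)$ times the supremum over all policies. The order $1/\log N$ cannot be improved.*

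### B. Independent prices

Our worst-case environments rely on the modulating state. We do not know whether the share of a tapered battery is bounded below by an absolute constant when prices and demands are i.i.d. The best constant in Theorem 3 is also open.

## VII. Conclusions

In the model of Section II, thresholds are always optimal exactly when the feasible battery transitions form a convex set. For tapered batteries with a constant discharge limit, thresholds computed from constant-rate models retain an explicit share of the savings. For given stage rates no other choice of thresholds has a better worst case, and in terms of the charging time the worst-case share is of order $1/\log N$.

## Appendix: Proofs

### A. Proof of Lemma 1

The function $s_x$ is concave, and the feasible pairs of consecutive levels of the sub-battery form a convex set. Value iteration therefore shows that $V_x$ is continuous and concave. The same holds for
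$$G_x(\beta)=\alpha\,\mathbb E[V_{X(1)}(\beta)\mid X(0)=x].$$
Let $\beta_x^-$ and $\beta_x^+$ be the smallest maximizers on $I$ of $G_x(\beta)-p(x)\beta/\eta_c$ and $G_x(\beta)-\eta_dp(x)\beta$, respectively. Then $\beta_x^-\le\beta_x^+$.

For $b\in I$, the concave function $s_x(\beta-b)+G_x(\beta)$ is maximized on $I$ at the point of $[\beta_x^-,\beta_x^+]$ nearest to $b$. Hence the level $b'$ chosen by the threshold policy lies in $I$ and maximizes this function over $U_x(b)\cap I$. That set contains all actions of the sub-battery, so
$$s_x(b'-b)+G_x(b')\ge V_x(b).\tag{2}$$
Iterating (2) proves the lemma. ∎

### B. Proof of Theorem 1

Lemma 1 shows that (ii) implies (i). For the converse we use deterministic environments that end in an absorbing state of price zero. We quote discounted prices, so the actual price in slot $t$ is $\alpha^{-t}$ times the quoted one.

Suppose that $n$ slots suffice to empty the battery. Consider two continuations, both with demand $\bar B$.

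- A slot of price zero followed by $n$ slots of price $1/\eta_d$ has value $\phi(b)=f(b)$.
- A slot of price $(M+1)/\eta_d$ followed by $n$ slots of price $M/\eta_d$ has value $\phi(b)=(M+1)b-g(b)$.

If (ii) fails, one of these functions is not concave. Its concave envelope then provides a line that lies above $\phi$, touches it at two points $u<v$, and is strictly above it on $(u,v)$. The slope $\lambda$ of the line is nonnegative, in the second case after taking $M$ large.

Choose $b\in(u,v)$ with $f(b)\ge v$. This is possible by continuity if $v<\bar B$, and by the finite filling time if $v=\bar B$. Choose $\lambda'>\lambda$ such that $\phi(v)-\phi(b)>\lambda'(v-b)$.

Precede the continuation by a slot with demand zero and price $\eta_c\lambda'$. At level $u$, any charging is strictly worse than waiting. At level $b$, charging to $v$ is strictly better than waiting, and discharging is impossible. A threshold policy that charges at $b$ also charges at $u$, so (i) fails. ∎

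### C. Proof of Lemma 2

Since $F'$ is nonincreasing, $F(\tau)=\int_0^\infty\min\{\tau,T_r\}\,dr$. Thus $B=\int_0^\infty Z_r\,dr$. In any slot the increments of all $Z_r$ have the same sign, and $s_x$ is linear on each half-line. This gives the identity.

Now take $I=[0,F(T_r)]$, $\hat f(b)=\min\{F(T_r),b+r\}$ and $\hat g=g$. This is a convex sub-battery because $F'\ge r$ on $(0,T_r)$. The process $rZ_r$ starts at zero, stays in $I$, and rises by at most $r$ per slot. It never falls by more than $B$ does. It is therefore a policy for the sub-battery, and Lemma 1 gives $rS[Z_r]\le S^{\rm th}$. ∎

### D. Construction of the environments

In this subsection the battery is tapered, there is no discharge limit, and the demand is $\bar B$. Thus $U_x(b)=[0,f(b)]$.

An *episode* is a finite Markov chain that terminates after a random number $\zeta$ of slots. Its states are labelled *buy* or *sell*. It carries finitely many *dips*, each a set of states $A_i$ with a depth $\Delta_i>0$. The *rebate* in state $x$ is $R(x)=\sum_i\Delta_i\mathbf 1\{x\in A_i\}$, and the *gain* of a policy is
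$$\mathbb E\sum_{t<\zeta}R(X(t))\,\big(B(t+1)-B(t)\big).$$

Every episode starts in a sell state of rebate zero. It has a *reference policy*, which empties the battery in that state, charges only in buy states, and discharges only in sell states. We track the following quantities:

- $\ell=\mathbb E\zeta$, and the expected time $t_i$ spent in $A_i$;
- $q$, the smallest probability with which a state is visited;
- $\omega$, the gain of the reference policy;
- $\theta$, the supremum of the gain over threshold policies and initial levels;
- a number $\kappa$ such that, for every policy and initial level,
$$\text{gain}\le\kappa\,\mathbb E B(\zeta).\tag{3}$$

The *basic episode* with integer length $n\le N$ and weight $w$ is a sell state followed by a path of $n$ buy states. The buy states form one dip of depth $w/F(n)$, and the reference policy charges at full power in them. By (1),
$$\omega=w,\qquad\theta\le w,\qquad\kappa=w/F(n),\qquad q=1,\qquad\ell=n+1.$$

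Given episodes $\mathcal E_1,\mathcal E_2$ on disjoint state sets, $\pi\in(0,1)$ and $m\ge1$, their *composition* runs as follows.

1. Start in a new sell state.
2. With probability $\pi$, run $\mathcal E_2$ once.
3. Run $\mathcal E_1$ repeatedly, terminating after each run with probability $1/m$.

We call step 3 the *loop*. All its runs use the same states. The dips of $\mathcal E_2$ are kept with their depths divided by $\pi$, and those of $\mathcal E_1$ with their depths divided by $m$. We add a new dip consisting of all states of $\mathcal E_1$, with depth
$$\Delta=2\kappa_2/\pi.$$

If $\mathcal E_2$ is run, the reference policy follows that of $\mathcal E_2$ and then stays idle. Otherwise it follows that of $\mathcal E_1$ in every run.

**Lemma 3.** *The composition satisfies (3) with $\kappa=\kappa_1+\Delta$, and $\omega\ge\omega_2+(1-\pi)\omega_1$. If $mq_1\ge1$, then for every $z\in(0,\bar B]$,*
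$$\theta\le\max\{\theta_1,\ \theta_2+H\}+\Delta\big(z+F(m\ell_1)\big),\tag{4}$$
*where, summing over the original dips of $\mathcal E_1$,*
$$H=\sum_i\Delta_i\Big(t_i\,(f(z)-z)+\frac{\min\{z,F(mt_i)\}}m\Big).$$

*Proof.* Let $M$ be the number of runs in the loop, $Y_0$ the level on entering it, and $Y_n$ the level after run $n$. The gain is
$$\gamma_1+\gamma_2+\Delta\,\mathbb E[Y_M-Y_0],$$
where $\gamma_j$ comes from the dips inherited from $\mathcal E_j$. Applying (3) to each run, conditionally on the past, gives
$$\gamma_2\le\frac\Delta2\,\mathbb EY_0,\qquad \gamma_1\le\frac{\kappa_1}m\,\mathbb E\sum_{n=1}^MY_n=\kappa_1\mathbb EY_M.\tag{5}$$
The equality holds because the loop ends after run $n$ with probability $1/m$, independently of $Y_n$. This proves (3) for the composition.

For the reference policy, $\gamma_2=\omega_2$, $\gamma_1=(1-\pi)\omega_1$ and $Y_M\ge Y_0$. This proves the bound on $\omega$.

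Now fix a threshold policy. Since $\theta_j$ is a supremum over initial levels, $\gamma_j\le\theta_j$ for $j=1,2$. Let $D$ be the duration of the loop. By Jensen's inequality, $\mathbb EF(D)\le F(m\ell_1)$.

*Case 1: some state $x$ of $\mathcal E_1$ has $\beta_x^+\le z$.* The loop misses $x$ with probability at most
$$\mathbb E(1-q_1)^M=\frac{1-q_1}{1-q_1+mq_1}\le\frac12,$$
and this event is independent of $Y_0$. Immediately after a visit to $x$, the level is at most $z$. By (1),
$$\mathbb EY_M\le\tfrac12\mathbb EY_0+z+F(m\ell_1).$$
Together with the first inequality in (5), this bounds the gain by $\theta_1+\Delta(z+F(m\ell_1))$.

*Case 2: all states of $\mathcal E_1$ have $\beta_x^+>z$.* Write $B=(B-z)^++\min\{B,z\}$. The first term rises by at most $f(z)-z$ per slot, because $f$ is nondecreasing and $f(b)-b$ is nonincreasing.

The second term never falls during the loop. Its increments over any set of $n$ slots of the loop correspond to disjoint intervals of charging time, of total length at most $n$. Since $F'$ is nonincreasing, these increments sum to at most $\min\{z,F(n)\}$.

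The loop spends expected time $mt_i$ in $A_i$, so Jensen's inequality gives $\gamma_1\le H$. By (1), the new dip contributes at most $\Delta F(m\ell_1)$. This proves (4). ∎

**Lemma 4.** *For any efficiencies, every episode built in this way gives $\sigma\le\theta/\omega$.*

*Proof.* Run the episode once, add a sell state of rebate zero, and end in an absorbing state of price zero. Put $\bar P=\max_xR(x)$ and $\tilde p(x)=\bar P-R(x)$. Set the price to $\eta_c\tilde p(x)$ in buy states and to $\tilde p(x)/\eta_d$ in sell states.

Then $s_x(\delta)\le-\tilde p(x)\delta$, with equality for charging in buy states and discharging in sell states. Since $B(0)=0$, the undiscounted savings of any policy are at most its gain minus $\bar P\,\mathbb EB(\zeta+1)$. They are thus at most $\theta$ for threshold policies. They equal $\omega$ for the reference policy followed by a final discharge.

Discounting changes the savings by at most a constant times $\mathbb E\sum_{t\le\zeta}(1-\alpha^t)$, uniformly over policies. This tends to zero as $\alpha\uparrow1$. ∎

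### E. Proof of Theorem 2 and Corollary 1

Put $c_{k+1}=0$. We have $Z_r=Z_{c_j}$ for $r\in(c_{j+1},c_j]$, and $Z_r=0$ for $r>c_1$. Lemma 2 gives
$$S[B]\le\sum_{j=1}^k\frac{c_j-c_{j+1}}{c_j}\,S^{\rm th}=KS^{\rm th}.$$

For sharpness, put $w_1=1$ and $w_j=1-c_j/c_{j-1}$, so that $\sum_jw_j=K$. For an episode let $\Lambda=\sum_i\Delta_it_i$. Under composition,
$$\Lambda=\Lambda_1+\Lambda_2+\Delta m\ell_1.$$

We prove the following by induction on $j$. For every $\varepsilon>0$ there are integer stage end times $n_1<\dots<n_j$ and an episode such that, whatever the later stage lengths,
$$\theta\le1+\varepsilon,\qquad\omega\ge w_1+\dots+w_j-\varepsilon,\qquad\Lambda\le1/c_j+\varepsilon.\tag{6}$$
For $j=1$, take $n_1=1$ and the basic episode of length one and weight one.

For $j>1$, let $\mathcal E_1$ satisfy (6) for $j-1$ with a small error $\delta$. Set $\pi=\delta$ and $z=F(n_{j-1})$, so that $f(z)-z\le c_j$. Choose $m\ge1/q_1$ so large that $z\sum_i\Delta_i/m\le\delta$. Then
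$$H\le c_j\Lambda_1+\delta\le1-w_j+(c_j+1)\delta.$$

Let $\mathcal E_2$ be the basic episode of length $n_j$ and weight $w_j$. Since $F(n_j)\ge c_jn_j$, we have $\Lambda_2\le w_j/c_j=1/c_j-1/c_{j-1}$. Moreover, $\Delta\to0$ as $n_j\to\infty$, while $z$, $m$ and $\ell_1$ stay fixed. Choose $n_j$ so that $\Delta(z+c_1m\ell_1)$ and $\Delta m\ell_1$ are both at most $\delta$. Lemma 3 and the bound $F(\tau)\le c_1\tau$ give
$$\theta\le1+(c_j+2)\delta,\qquad\omega\ge w_j+(1-\delta)\omega_1,\qquad\Lambda\le1/c_j+2\delta.$$
For small $\delta$ this implies (6). Taking $j=k$ and applying Lemma 4 proves the theorem.

For the corollary, note that $K\le k$, and that $K\to k$ as the ratios $c_{j+1}/c_j$ tend to zero. If all rates lie in $[c,\rho c]$, then $Z_r=Z_c$ for $r\le c$ and $Z_r=0$ for $r>\rho c$. Lemma 2 then gives $S^*\le(1+\ln\rho)S^{\rm th}$. Conversely, for $\rho>1$ geometrically spaced rates give
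$$K=1+(k-1)\big(1-\rho^{-1/(k-1)}\big),$$
which tends to $1+\ln\rho$ as $k\to\infty$. ∎

### F. Proof of Theorem 3

*The guarantee.* Split the integral in Lemma 2 at $F(1)/N$ and $F(1)$. The middle part is at most $S^{\rm th}\ln N$. The outer parts are the savings of
$$Y=\int_0^{F(1)/N}Z_r\,dr,\qquad Y'=\int_{F(1)}^\infty Z_r\,dr.$$
Since $Z_r\le N$, we have $Y\le F(1)$. For $r>F(1)$ we have $T_r<1$, so $Y'\le\int_0^\infty\min\{1,T_r\}\,dr=F(1)$.

Neither process falls by more than $B$ does. Both are therefore policies for the convex sub-battery on $[0,F(1)]$ with $\hat f\equiv F(1)$ and $\hat g=g$. By Lemma 1, each saves at most $S^{\rm th}$.

*The example.* Let $F(\tau)=\sqrt{\min\{\tau,N\}}$, so that $f(z)-z\le1/(2z)$. For an episode put $\Gamma=\sum_i\Delta_i\sqrt{t_i}$. Under composition,
$$\Gamma=\frac{\Gamma_2}{\sqrt\pi}+\frac{\Gamma_1}{\sqrt m}+\Delta\sqrt{m\ell_1},\qquad\ell=1+\pi\ell_2+m\ell_1,\qquad q\ge\min\{q_1,\pi q_2\}.\tag{7}$$

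Define $C_0=2$ and $C_h=4^{h^2+3h+6}C_{h-1}^2$. We claim that for all integers $h\ge0$ and $n\ge1$ with $C_hn\le N$ there is an episode $\mathcal E(h,n)$ satisfying
$$\begin{gathered}\theta\le2-2^{-h},\qquad\omega\ge\prod_{i=1}^h(2-4^{-i}),\qquad\kappa\le\frac{2-2^{-h}}{\sqrt n},\\ \ell\le C_hn,\qquad q\ge2^{-h(h+1)},\qquad\Gamma\le2^{h(h+1)}.\end{gathered}\tag{8}$$
For $h=0$, take the basic episode of length $n$ and weight one. For $h\ge1$, set
$$\pi=4^{-h},\qquad m=4^{h^2+2},\qquad z=\sqrt{mC_{h-1}n},\qquad n'=4^{3h+4}z^2.$$
Then $C_{h-1}n'=C_hn\le N$, and in particular $z\le\bar B$. Compose $\mathcal E_1=\mathcal E(h-1,n)$ with $\mathcal E_2=\mathcal E(h-1,n')$. The induction hypothesis gives $mq_1\ge1$, $m\ell_1\le z^2$ and
$$\frac{\Gamma_1}{\sqrt m}\le2^{-h-2},\qquad\Delta\le\frac{4^{h+1}}{\sqrt{n'}}=\frac{2^{-h-2}}z.$$

Each dip of $\mathcal E_1$ has $t_i\le\ell_1\le z^2/m$. Hence
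$$H\le\sum_i\Delta_i\Big(\frac{t_i}{2z}+\sqrt{\frac{t_i}m}\Big)\le\frac{3\Gamma_1}{2\sqrt m}\le2^{-h-1}.$$
Also $\Delta(z+F(m\ell_1))\le2\Delta z\le2^{-h-1}$. By (4), the bound on $\theta$ increases by at most $2^{-h}$, as (8) requires.

The bounds on $\omega$ and $\kappa$ follow from Lemma 3, using $z\ge\sqrt n$. Finally, (7) gives
$$\Gamma\le2^{h^2}+1\le2^{h(h+1)},\qquad q\ge4^{-h}2^{-h(h-1)}=2^{-h(h+1)},$$
and $\ell\le1+C_hn/4+z^2\le C_hn$. This proves (8).

The recursion for $C_h$ yields
$$\log_2C_h\le2^h\Big(1+2\sum_{i\ge1}\frac{i^2+3i+6}{2^i}\Big)=37\cdot2^h.$$
If $\log_2N<37$, the asserted bound exceeds one and there is nothing to prove. Otherwise take $n=1$ and the largest $h$ with $37\cdot2^h\le\log_2N$. Then $2^h>(\log_2N)/74$ and
$$\omega\ge2^h\Big(1-\frac12\sum_{i\ge1}4^{-i}\Big)=\frac56\,2^h.$$
Lemma 4 gives $\sigma\le2/\omega\le180/\log_2N$. ∎

### G. Details of Example 2

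The chain moves along states $x_0,x_1,x_2,x_3$, with prices $1,1+\lambda,0,1$, and is then absorbed at price zero. It starts in $x_0$ or $x_1$ with equal probabilities. The demand is $\bar B$ in $x_3$ and zero elsewhere. Letting $\alpha\uparrow1$, we may ignore discounting.

If $\delta_i$ is the amount charged in $x_i$, the savings are at most $\delta_2-\lambda\delta_1$, with equality if the battery is emptied in $x_3$. Charging at full power after a start in $x_0$, and doing nothing otherwise, shows that $S^*\ge\lambda/2$.

Consider a threshold policy. If $\beta_{x_1}^-\le1$, the level on entering $x_2$ is at most one, so the savings are at most one.

If $\beta_{x_1}^->1$, a start in $x_1$ saves at most $1-\lambda$. After a start in $x_0$, the level on entering $x_2$ is $1+y$ for some $y\in[0,1]$. Then $\delta_1\ge y$ and $\delta_2\le1+2\lambda y$, so the savings are at most $1+\lambda$. The average is again at most one. ∎

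### H. Proof of Proposition 1

Normalize $\bar B=1$, and put $c(b)=f(b)-b$, $a(b)=b-g(b)$ and $\epsilon=1/(4N)$. The assumptions give $c(b)\ge(1-b)/N$ and $a(b)\ge b/N$.

On $[\epsilon,1-\epsilon]$ both functions lie in $[1/(4N^2),1]$, and $\ln(a/c)$ is continuous and nondecreasing. We can therefore cut this interval into at most $\lceil4\ln2N\rceil$ pieces $[u,v]$, each with $c(u)\le e\,c(v)$ and $a(v)\le e\,a(u)$.

Take any policy and clip its level to one such piece. The clipped process rises by at most $c(u)$ and falls by at most $a(v)$ per slot. After contraction toward $u$ by a factor $e$, it is a policy for the sub-battery on $[u,v]$ with constant limits $c(v)$ and $a(u)$. The processes clipped to $[0,\epsilon]$ and $[1-\epsilon,1]$ can be translated to $[\frac12,\frac12+\epsilon]$, where both limits are at least $\epsilon$.

All clipped processes move in the same direction as $B$, and their increments sum to those of $B$. Thus, for every $\alpha$,
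$$S[B]\le\sum_jw_j\,\mathbb EV^j_{X(0)}(u_j),\qquad\sum_jw_j\le2+e\lceil4\ln2N\rceil\le5+11\ln2N.\tag{9}$$
Here $w_j\in\{1,e\}$, and $V^j$ and $u_j$ are the value function and lowest level of sub-battery $j$.

Each $V^j_x$ is nondecreasing, since with constant limits a fuller battery can copy the discharges of an emptier one and charge less. The threshold policy of Lemma 1 enters its sub-battery within $N$ slots. Averaging (2) over time and using the stationarity of $X$ shows that its average savings are at least $(1-\alpha)\mathbb EV^j_{X(0)}(u_j)$.

Multiply (9) by $1-\alpha$ and let $\alpha\uparrow1$. The lower limit of $(1-\alpha)S[B]$ is at least the lower limit of the average savings of $B$, which proves the guarantee.

For sharpness, repeat the episode of Appendix F forever, with the prices of Lemma 4. The bound $\theta$ holds from every initial level, so by the renewal-reward argument threshold policies save at most $\theta/\ell$ per slot. The reference policy saves $\omega/\ell$ per slot. ∎

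## References

[1] P. M. van de Ven, N. Hegde, L. Massoulié and T. Salonidis, "Optimal control of end-user energy storage," *IEEE Trans. Smart Grid*, vol. 4, no. 2, 2013. arXiv:1203.1891.

[2] N. Secomandi, "Optimal commodity trading with a capacitated storage asset," *Management Science*, vol. 56, no. 3, 2010.

[3] P. Harsha and M. Dahleh, "Optimal management and sizing of energy storage under dynamic pricing for the efficient integration of renewable energy," *IEEE Trans. Power Systems*, vol. 30, no. 3, 2015.

[4] A. Faghih, M. Roozbehani and M. A. Dahleh, "On the economic value and price-responsiveness of ramp-constrained storage," arXiv:1211.1696, 2012.

[5] N. Bäuerle and F. Döttling, "Optimality of threshold policies for heat storage optimization and a policy gradient algorithm," arXiv:2610.37853, 2026.

[6] J. Anunrojwong, A. Kumar and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285, 2026.

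[7] H. Pandžić and V. Bobanac, "An accurate charging model of battery energy storage," *IEEE Trans. Power Systems*, vol. 34, no. 2, 2019.

[8] M. U. Tahir, A. Sangwongwanich, D.-I. Stroe and F. Blaabjerg, "Overview of multi-stage charging strategies for Li-ion batteries," *Journal of Energy Chemistry*, vol. 84, 2023.

[9] M. O. Ball and M. Queyranne, "Toward robust revenue management: Competitive analysis of online booking," *Operations Research*, vol. 57, no. 4, 2009.
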